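# Dynamic Information Design: Delaying a Detector Who Has Her Own Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of Farhadi and Teneketzis in which a principal (he) sees a Markov chain jump to an absorbing bad state and discloses information so as to postpone the alarm of a detector (she). We take an infinite horizon, give the detector a private Gaussian sensor, and ask how many periods the principal can gain over staying silent. Let $I$ be the Kullback–Leibler information of one reading, $q$ the jump probability, and $\lambda=-\log(1-q)$. We determine the exponent of the gain as the detector's delay cost $c$ tends to zero. If $I<\lambda$, the largest gain is $c^{I/(\lambda-I)+o(1)}$, and one randomized message at a fixed time attains this exponent. If $I\ge\lambda$, the gain vanishes faster than every power of $c$. The upper bounds cover all one-way sequential disclosure mechanisms. If instead the principal sees the readings, and ties are broken in his favor, we find an optimal mechanism, and its gain stays bounded away from zero.

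## 1 Introduction

An agent who knows when a system fails may want the failure to be declared as late as possible. Farhadi and Teneketzis [4] turned this conflict into an information design problem. A principal watches a two-state Markov chain and commits to a rule for sending messages. A detector solves the resulting quickest detection problem, paying $1$ for a false alarm and $c$ for each period of delay. They showed that an optimal mechanism consists of silence, one randomized message, and then full disclosure.

In that model the principal is the detector's only source of information. In quickest detection, however, the detector normally has a sensor. We ask: *how good must her own sensor be to protect her from the principal?* We measure his power by his *gain*, the expected number of periods by which he can postpone the alarm that she would raise without him.

For a Gaussian sensor and small $c$, the answer depends first on who sees the readings. If the principal sees them, his gain remains of order one, however accurate the sensor is. If they are private, his gain tends to zero, however weak the sensor is. The decay is polynomial when the information $I$ in one reading is below the hazard rate $\lambda$, and faster than polynomial otherwise.

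### 1.1 Review of Related Works

Our problem belongs to Bayesian persuasion [7]. We group the related works by what the receiver knows.

**No outside information.** Ely [3] and Renault, Solan and Vieille [13] study the disclosure of a Markov state, mainly to a myopic receiver. The closest work to ours is [4]. Koh, Sanguanmoo and Zhong [9] develop a duality method for persuasion in stopping problems with a fixed state.

**Public outside information.** Exogenous information that the sender also observes is studied in [2, 11, 12]. Tang and Subramanian [17] treat the game of [4] under sequential commitment, and note that their method does not extend directly to additional noisy observations. Our public benchmark (Theorem 2) adapts known ideas: holding the belief at the receiver's threshold [3, 12, 13], and announcing the jump with a lag [3].

**Private information.** In [1, 10, 14] the receiver has a private type that is drawn once. In [18] she sees a private signal in each round and acts at once. In our problem her private information accumulates, concerns a changing state, and determines when she stops. We know of no earlier result on the size of the principal's gain in this setting.

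### 1.2 Contribution

We find the exact exponent of the gain for a private Gaussian sensor, over an infinite horizon, as $c\to0$ (Theorem 1). We do not determine an optimal mechanism for a fixed $c$.

The main work is an upper bound over all mechanisms. It starts from the observation that the realized cost of an optimizing detector is uncorrelated with the noise of her sensor, provided the principal does not see that noise. We combine this with four standard tools: Gaussian integration by parts [16], proportional betting [8], the performance-difference identity [6], and Harris's inequality [5].

### 1.3 Organization of the Paper

Section 2 describes the model and Section 3 the principal's problem. Section 4 states and proves the main theorem. Section 5 compares it with other information structures, and Section 6 concludes. The lemmas and Theorem 2 are proved in Appendices 1–7.

## 2 Model

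Time is $t=1,2,\dots$. The state $s_t$ is good ($g$) for $t<\theta$ and bad ($b$) for $t\ge\theta$, where
$$\mathbb P(\theta>t)=\mu(1-q)^{t-1},\qquad \mu,q\in(0,1).$$
The detector privately observes
$$Y_t=a1_{\{\theta\le t\}}+\xi_t .$$
Here $a>0$, and the $\xi_t$ are independent standard normal variables, independent of $\theta$. If she declares the jump at time $\tau$, the principal receives $\tau-1$ and she pays
$$J(\tau)=1_{\{\tau<\theta\}}+c(\tau-\theta)^+ .$$
We write $Y_{<t}=Y_{1:t-1}$ and
$$I=a^2/2,\qquad \lambda=-\log(1-q),\qquad \nu=\lambda-I,\qquad L=\log(1/c).$$

Let $p_t=\mathbb P(\theta>t\mid Y_{1:t})$, $O_t=(1-p_t)/p_t$ and $X_t=aY_t+\nu$. Bayes' rule gives
$$O_t=\sum_{k\le t}o_k\,e^{X_k+\dots+X_t},\qquad O_{t+1}=(O_t+q)e^{X_{t+1}},\tag{1}$$
where $o_1=(1-q)(1-\mu)/\mu$ and $o_k=q$ for $k\ge2$. It also gives
$$\mathbb P(\theta=k\mid Y_{1:t})=\frac{q}{O_{k-1}}\,\mathbb P(\theta<k\mid Y_{1:t}),\qquad 2\le k\le t+1.\tag{2}$$

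We use Shiryaev's solution of the problem without messages [15, Section 4.3]. The optimal cost-to-go at belief $p$ is $r(p)=\min\{p,\bar r(p)\}$, where
$$\bar r(p)=c(1-p)+\mathbb E[r(p_{t+1})\mid p_t=p]$$
is concave and $\bar r(0)=c$. There is a unique $p^*\in(0,1)$ with $\bar r(p^*)=p^*$. With $A=(1-p^*)/p^*$, the rule
$$\sigma_t=\min\{u>t:O_u\ge A\}$$
is optimal among the stopping times of $Y$ that exceed $t$. The detector's own alarm is $\sigma=\sigma_0$. From $0\le\bar r(p)-c(1-p)\le(1-q)p$ and concavity we obtain
$$q/c\le A\le 1/c,\qquad |\bar r(p)-p|\ge c\,|1-p/p^*|.\tag{3}$$

## 3 The Dynamic Information Design Problem

### 3.1 Problem Formulation

A *mechanism* specifies, for each $t$, a standard Borel message space and the law of the message $m_t$ given $(s_{1:t},m_{1:t-1})$. Thus the messages are independent of $\xi$ given $\theta$. Let $\mathcal F_t$ be generated by $(Y_{1:t},m_{1:t})$, and let $\mathcal G_t$ be generated by $(Y_{<t},m_{1:t})$. A *best response* is an $(\mathcal F_t)$-stopping time that minimizes $\mathbb EJ$. Any randomization by the detector can be included in $m_1$.

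The principal's problem is to find
$$G^*(c)=\sup\ \mathbb E[\tau-\sigma],\tag{P}$$
where the supremum is over all mechanisms and all best responses $\tau$. Silence shows that $G^*(c)\ge0$.

### 3.2 Features of the Problem

In [4] the problem reduces to obedient recommendations. That reduction is not available here, since the action that a message induces depends on readings that the principal does not see. Moreover, messages may depend on the exact jump time, so the detector must track her whole posterior on $\theta$.

A few facts hold for every mechanism. Let $\hat p_t=\mathbb P(\theta>t\mid\mathcal F_t)$ and $\hat O_t=(1-\hat p_t)/\hat p_t$. The detector can ignore future messages, and one period of waiting costs $c(1-\hat p_t)$. Hence, almost surely on $\{\tau\ge t\}$,
$$\hat O_t<A\ \Rightarrow\ \tau>t,\qquad \hat O_t>1/c\ \Rightarrow\ \tau=t.\tag{4}$$
The second implication gives
$$\mathbb P(\tau>t)\le(1+1/c)\,\mathbb P(\theta>t),\tag{5}$$
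and the same bound holds for $\sigma$.

Let $T_t=\sigma_t-t$ and $N_s(O)=\mathbb E[T_t\mid s_t=s,O_t=O]$. In the bad state, $\log O_u$ dominates a Gaussian random walk with positive drift started from $\log(O_t+q)$. Hence, for small $c$ and a constant $C$,
$$N_b(O)\le C\bigl(1+\log^+(A/O)\bigr),\qquad N_b,N_g\le CL,\tag{6}$$
and each conditional moment of $T_t$ is bounded by a power of $L$. Conditioning on the next reading writes $N_s$ as a Gaussian convolution, evaluated at $\log(O+q)$. So $N_s$ is also $CL$-Lipschitz in $\log O$.

## 4 The Exponent of the Principal's Gain

**Theorem 1.** Fix $\mu,q\in(0,1)$ and $a>0$ in the model of Section 2, and let $c\to0$.

1. If $I<\lambda$, then
$$G^*(c)=c^{\frac{I}{\lambda-I}+o(1)}.$$
The exponent is attained by the following mechanism. At time $n_p=\lceil L/(\lambda-I)+L^{2/3}\rceil$, if the state is bad, the principal says so with probability $1/L$. Otherwise, and at all other times, he is silent.
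2. If $I\ge\lambda$, then $G^*(c)=O(c^\alpha)$ for every $\alpha>0$.

**Outline of the proof of Theorem 1**

We prove the theorem in four steps. In the first step, we show that the detector's cost is uncorrelated with her sensor noise. We also decompose $\tau-\sigma$ over the times at which $\tau$ disagrees with Shiryaev's rule.

In the second step, we weight the noise by the stakes of a betting strategy. This bounds the gain, plus a multiple of the value of the messages to the detector, by error terms.

In the third step, we show that the errors are small compared with these same two quantities. This proves the upper bounds. In the fourth step, we analyze the one-message mechanism.

**Proof of Theorem 1.** Fix $\alpha>0$, with $\alpha<I/\nu$ if $\nu>0$. Put
$$n=\lfloor(1+\alpha)L/\lambda\rfloor,\qquad 4\varepsilon=1-(1+\alpha)\nu^+/\lambda>0,\qquad \varrho=\exp(-L^{1/5}).$$
Then $\mathbb P(\theta>n)=O(c^{1+\alpha})$. Choose a constant $K$ such that the events
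$$\mathcal E_t=\Bigl\{\sum_{u\le t}Y_u^2\le KL\Bigr\}$$
satisfy $\mathbb P(\mathcal E_n^c)\le c^{2+2\alpha}$.

Throughout, $c$ is small and $C$ is a constant that may change from line to line. We write $X=\tilde O(Z)$ for $|X|\le CL^CZ$. The constants, and how small $c$ must be, depend only on $\mu,q,a,\alpha$. Note that $\varrho$ is smaller than any fixed negative power of $L$ and larger than any fixed positive power of $c$.

Fix a mechanism and a best response $\tau$ with gain $G=\mathbb E[\tau-\sigma]\ge0$. The value of the messages to the detector is
$$V=\mathbb E[J(\sigma)-J(\tau)]\ge0.$$
Put $v=V/c+c^\alpha$. In Steps 1–3 we show that $G=\tilde O(c^\alpha)$.

**Step 1.** Let $\mathbb E^b_t=\mathbb E[\,\cdot\mid Y_{1:t},\theta\le t]$, and define
$$D_t=1_{\{\tau\ge t\}}\bigl(1_{\{\tau>t\}}-1_{\{O_t<A\}}\bigr),\qquad \Delta_t=J(\sigma_t)-J(t),\qquad b_t=1-\hat p_t/p_t .$$
Thus $D_t=1$ when the detector waits although her sensor says stop, and $D_t=-1$ in the opposite case.

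**Lemma 1.** For every mechanism and every best response $\tau$, the following hold.

(a) If $\beta$ is a bounded function of $Y_{<u}$, then $\mathbb E[J(\tau)\beta\xi_u]=0$, and $\mathbb E[J(\sigma_t)\beta\xi_u]=0$ for $0\le t<u$.

(b) For every sequence $F$ and every $u\ge1$,
$$\sum_{t\ge u}D_t\bigl(F(\sigma_t)-F(t)\bigr)=1_{\{\tau\ge u\}}\bigl(F(\tau)-F(\sigma_{u-1})\bigr).$$

(c) If $F$ is an integrable function of $Y$ and $(s_u)_{u\ge t}$, then
$$\mathbb E[F\mid\mathcal F_t]=b_t\,\mathbb E^b_tF+(1-b_t)\,\mathbb E[F\mid Y_{1:t}].$$

**Step 2.** Define the *height* $H_t=\log O_t-\nu^+t$, with $H_0=-\infty$, and put $x_t=X_t-\nu^+$. For $t\le n$, the inequality $O_t\ge c^{\varepsilon-1}$ implies $H_t\ge3\varepsilon L$. So the height must climb a long way before the sensor raises an alarm by time $n$. We bet a total stake of one on this climb, and withdraw it if the height falls back.

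**Definition 1.** Let $\eta=L^{-3/4}$, and fix a constant $\kappa\in(0,I]$ with $\kappa n\le\varepsilon L/2$. Start from $M_0=0$ and $Z_0=\varrho$. For $u\ge1$ proceed as follows.

1. The *direction* $d_u$ is $+1$ if $H_{u-1}\ge2\varepsilon L$, and $-1$ otherwise. The *room* is $1-M_{u-1}$ in the first case and $M_{u-1}$ in the second.
2. The *stake* is $\beta_u=d_u\min\{\eta Z_{u-1},\text{room}\}$, and $M_u=M_{u-1}+\beta_u$. The step is *capped* if the room is at most $\eta Z_{u-1}$.
3. If the step is capped or $d_{u+1}\ne d_u$, the *capital* is reset to $Z_u=\varrho$. Otherwise
$$Z_u=\varrho+Z_{u-1}\bigl[1+\eta(d_ux_u-\kappa)\bigr],$$
with the bracket truncated to $[0,2]$.

The stake $\beta_u$ depends only on $Y_{<u}$, and $M_u\in[0,1]$. Put
$$\Xi_t=\sum_{u\le t}\frac{\beta_u\xi_u}{a},\qquad \Lambda_t=1+\sum_{u\le t}\frac{\beta_u(Y_u-a)}{a},\qquad \omega_t=M_{t\wedge(\theta-1)}.$$
Since $\xi_u=Y_u-a+a1_{\{u<\theta\}}$, we have
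$$\Xi_t=\Lambda_t-1+\omega_t.\tag{7}$$
Let $\kappa_0=\kappa/a^2\le1/2$. Let $\Lambda^*_t$ be the largest of $\kappa_0$ and the values $\Lambda_u$ at times $u\le t$ with $O_u\ge A$. Finally, let $\varphi_t=\mathbb E^b_t[\Delta_t(\Xi_n-\Xi_t)]$.

**Lemma 2.** For $t\le n$, the following hold on $\mathcal E_t$.

(a) If $O_t\ge c^{\varepsilon-1}$, then $M_t=1$ and $Z_t=\varrho$. If $H_t\le\varepsilon L$, then $M_t=M_{t+1}=0$.

(b) $\Lambda_t-\Lambda_t^*\ge(1-M_t)/2-n\varrho/a^2$.

(c) $|\varphi_t|\le Cc\,\bigl(L^{3/4}(1-M_t)+n\varrho\bigr)$.

These properties lead to the central inequality.

**Lemma 3.** Let $S=\sum_{t\le n}\mathbb E[D_t\omega_tT_t]$ and $R=\sum_{t\le n}\mathbb E|D_tb_t|$. Then
$$G+\kappa_0V/c\le S+\tilde O(\varrho R+c^\alpha).\tag{8}$$

Up to errors, (8) says that any value the principal gives the detector counts against his gain.

**Step 3.** Crude bounds on $S$ and $R$ show that $G\to0$, but they do not give the exponent. For that we must compare $S$ and $R$ with $V$. At time $t\le n$, put
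$$w_k=\mathbb P(\theta=k\mid Y_{<t}),\qquad \hat w_k=\mathbb P(\theta=k\mid\mathcal G_t),$$
$$w_\le=\sum_{k\le t}w_k=1-w_>,\qquad \gamma_t=\mathbb P(\theta>t\mid\mathcal G_t)/w_> .$$
Call $k$ *late* if $H_{k-1}>\varepsilon L$. Let $h_k=1/\varrho$ if $k$ is late, and $h_k=1$ otherwise. We measure the effect of the messages on the detector's beliefs by
$$z_t=\sum_{k\le t}h_k\,|\hat w_k-\gamma_tw_k|,\qquad \bar z_t=\min\{z_t,z_t^2\}.$$

By (2), $w_k\le c^\varepsilon$ for every late $k\le t$. Also $\sum_{k\le t}(\hat w_k-\gamma_tw_k)=1-\gamma_t$, and $w_\le\ge q_0:=\min\{q,1-\mu\}$. Therefore
$$\sum_{k\le t}h_kw_k\le2,\qquad |1-\gamma_t|\le z_t,\qquad \ell_t:=\frac{\hat O_t}{O_t}=1+\frac{1-\gamma_t}{\gamma_tw_\le}.\tag{9}$$
Call $t$ *calm* if $z_t\le q_0/4$. At a calm time, (9) gives
$$|\ell_t-1|\le\tfrac13,\qquad \log\ell_t=\frac{1-\gamma_t}{w_\le}+O(z_t^2),\qquad |b_t|=\frac{O_t|\ell_t-1|}{1+\ell_tO_t}\le Cz_t.\tag{10}$$
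At any other time, $1+\gamma_t+z_t\le C\bar z_t$.

**Lemma 4.** For every $t\le n$, $\ \mathbb E[\bar z_t;\tau\ge t]=\tilde O(v)$.

Thus messages of little value cannot move the posterior on $\theta$ by much. The next lemma uses this together with the fact that their first-order effects cancel.

**Lemma 5.** $\ |S|+\varrho R=\tilde O\bigl(\sqrt\varrho\,(G+v)+c^\alpha\bigr)$.

Lemmas 3 and 5 give
$$G+\kappa_0V/c\le CL^C\sqrt\varrho\,(G+V/c)+CL^Cc^\alpha .$$
For small $c$ we have $CL^C\sqrt\varrho\le\kappa_0\le1/2$, and hence $G\le2CL^Cc^\alpha$. This bound is uniform over mechanisms, and $\alpha$ is arbitrary in its range. Part 2 and the upper bound in part 1 follow.

**Step 4.** It remains to prove the lower bound.

**Lemma 6.** Let $I<\lambda$. Under the mechanism of Theorem 1, every best response has gain at least $c^{I/\nu}\exp(-CL^{2/3})$ for small $c$.

Since $\exp(-CL^{2/3})=c^{o(1)}$, Theorem 1 follows. $\square$

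## 5 Results and Discussion

**Feature 1.** The exponent has a simple interpretation. If $I<\lambda$ and the jump does not occur, $\log O_t$ drifts upward at rate $\lambda-I$. It then triggers a false alarm near time $t_0=L/(\lambda-I)$. Theorem 1 says that the gain equals $\mathbb P(\theta>t_0)/c$ up to a factor $c^{o(1)}$, and that it suffices to speak shortly after $t_0$. When $I\ge\lambda$, reassuring readings offset the prior, and there is no such time.

**Feature 2.** The collapse of the gain requires privacy. The next theorem allows any sensor whose readings are conditionally independent, with a law that depends only on the current state. Let $\sigma$ be Shiryaev's rule for that sensor, and let $P_F=\mathbb P(\sigma<\theta)$. As in (P), ties are broken in the principal's favor.

**Theorem 2.**

1. If $m_t$ may also depend on $Y_{1:t}$, the largest gain is exactly $(1/c+1/q)P_F$ for every $c>0$.
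2. For the Gaussian sensor, this quantity stays between two positive constants as $c\to0$.
3. Suppose $\mu=1-q$, and the sensor privately shows the current state with a fixed probability in each period and shows nothing otherwise. Then the largest gain is again $(1/c+1/q)P_F$. It is attained by announcing the jump with a random lag that takes two consecutive values.

Part 3 shows that privacy alone need not help the detector. With occasional exact inspections, one lag holds every history that would have stopped exactly at her threshold.

**Feature 3.** Asking the detector for her Gaussian readings does not restore the gain. Suppose she may send unverifiable reports on which later messages depend, and consider any best response. Lemma 1(a) still holds, since she can feed a shifted reading to both her reporting rule and her stopping rule. Statements (4) and (5), the rest of Lemma 1, and Lemmas 2 and 3 hold with the same proofs.

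Now $\mathbb E|b_t|\le2$. By (2) and Lemma 2(a), $\mathbb E\omega_t\le(n+1)c^\varepsilon+\mathbb P(\mathcal E_n^c)$. So (8) bounds the gain by $\tilde O(\varrho)$, which tends to zero. We do not claim the exponent of Theorem 1 for this larger class of mechanisms.

## 6 Conclusion

We gave the detector of [4] her own Gaussian sensor and studied the principal's gain over an infinite horizon as $c\to0$. With a public sensor the gain is of order one. With a private sensor it has exponent $I/(\lambda-I)$ when $I<\lambda$, and it is smaller than every power of $c$ when $I\ge\lambda$. Its exact order in the second regime, and its behavior for other noisy sensors, remain open.

## Appendix 1: Proof of Lemma 1

(a) Let $T$ be $\tau$ or $\sigma_t$. Let $T^x$ be the rule obtained by feeding it $Y_u+x\beta$ in place of $Y_u$. This rule is admissible in the problem that $T$ solves. The noise is independent of $\theta$ and the messages, so
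$$\mathbb EJ(T^x)=\mathbb E\bigl[J(T)\exp(x\beta\xi_u-x^2\beta^2/2)\bigr].$$
Since $J(T)$ is square integrable, the right side is differentiable in $x$. It is minimal at $x=0$, so its derivative there vanishes.

(b) We have $\sigma_{t-1}=t$ if $O_t\ge A$, and $\sigma_{t-1}=\sigma_t$ otherwise. So the $t$-th term equals $F(\sigma_t)-F(\sigma_{t-1})$ for $t<\tau$, and $F(\tau)-F(\sigma_{\tau-1})$ for $t=\tau$. The sum telescopes.

(c) Given $\mathcal F_t$ and $s_t$, the law of the future states and readings depends only on $s_t$. Let $F_s=\mathbb E[F\mid Y_{1:t},s_t=s]$. Both sides equal $\hat p_tF_g+(1-\hat p_t)F_b$. $\square$

## Appendix 2: Proof of Lemma 2

On $\mathcal E_t$ we have $\sum_{u\le t}(d_ux_u-\kappa)^2\le CL$. Hence $\eta|d_ux_u-\kappa|\le1/2$, and no bracket is truncated. By (1),
$$H_u-H_{u-1}=x_u+\log(1+q/O_{u-1}),\qquad u\ge2.\tag{11}$$

(a) Suppose $H_t\ge3\varepsilon L$. Since $H_1\le C\sqrt L$, there is a last time $t'\in[1,t)$ with $H_{t'}<2\varepsilon L$. By (1), $H_{t'+1}\le2\varepsilon L+C\sqrt L$. For $t'+2\le u\le t$ we have $d_u=d_{u+1}=1$ and $q/O_{u-1}\le c^{2\varepsilon}$. So (11) gives
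$$\sum_{u=t'+2}^t(d_ux_u-\kappa)\ge\varepsilon L/3.\tag{12}$$
Suppose none of these steps is capped. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
$$Z_t\ge\varrho\exp(\varepsilon L^{1/4}/3-1).$$
But an uncapped step at $t$ forces $Z_t\le\varrho+2/\eta$, a contradiction for small $c$. So some step is capped. From then until $t$ we have $M=1$, every step is capped, and $Z=\varrho$.

Now suppose $H_t\le\varepsilon L$. If the height has never reached $2\varepsilon L$, all stakes so far are zero. Otherwise let $t'$ be the last time before $t$ with $H_{t'}\ge2\varepsilon L$. Then $H_{t'+1}\ge2\varepsilon L-C\sqrt L$, and $d_u=d_{u+1}=-1$ for $t'+2\le u\le t$. Since $x_u\le H_u-H_{u-1}$, inequality (12) holds again. The same argument gives $M_t=0$. In both cases $d_{t+1}=-1$, so $M_{t+1}=0$.

(b) Every step satisfies
$$\beta_ux_u-\kappa|\beta_u|\ge Z_u-Z_{u-1}-\varrho .$$
Without a reset this is an equality. With a reset the right side is $-Z_{u-1}$, and the left side is at least $-Z_{u-1}/2$. Since $Z_t\ge\varrho$, it follows that whenever $Z_{t'}=\varrho$,
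$$\sum_{t'<u\le t}\beta_ux_u\ge\kappa\sum_{t'<u\le t}|\beta_u|-n\varrho.\tag{13}$$
Let $\zeta=1-(I-\lambda)^+/(2I)\in(1/2,1]$. Then $a(Y_u-a)=x_u-\zeta a^2$, so
$$\Lambda_t=1-\zeta M_t+a^{-2}\sum_{u\le t}\beta_ux_u .$$
Taking $t'=0$ in (13) gives
$$\Lambda_t-\kappa_0\ge(1-\kappa_0)(1-M_t)-n\varrho/a^2 .$$
If $t'\le t$ and $O_{t'}\ge A$, then $M_{t'}=1$ and $Z_{t'}=\varrho$ by (a). So (13) gives
$$\Lambda_t-\Lambda_{t'}\ge\zeta(1-M_t)-n\varrho/a^2 .$$
These two bounds prove (b).

(c) We have $\varphi_t=(c/a)\sum_{t<u\le n}\mathbb E^b_t[\beta_uT_t\xi_u]$. The event $\{\sigma_t<u\}$ contributes nothing to the $u$-th term. On $\{\sigma_t\ge u\}$, the conditional mean of $T_t$ given $Y_{1:u}$ is $u-t+N(O_u)$, where $N(O)=1_{\{O<A\}}N_b(O)$.

Run (1) from two values $O'<O$ with the same readings. Their ratio does not increase. So when the larger reaches $A$, the smaller is at least $AO'/O$. By (6),
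$$|N(O)-N(O')|\le C\bigl(1+\log(O/O')\bigr).$$
Since $\log O_u$ is affine in $\xi_u$ with slope $a$, the conditional mean of $N(O_u)\xi_u$ given $Y_{<u}$ is bounded by a constant. Therefore
$$|\varphi_t|\le Cc\,\mathbb E_t^b\sum_{t<u\le n}|\beta_u|\le Cc\Bigl(1-M_t+2\,\mathbb E^b_t\sum_{t<u\le n}\beta_u^-\Bigr).$$

Put $Z'_u=Z_u1_{\{d_{u+1}=-1\}}$. On every path,
$$\beta_u^-\le\eta Z'_{u-1},\qquad Z'_u\le\varrho+Z'_{u-1}e^{-\eta(x_u+\kappa)} .$$
In the bad state $x_u$ is normal with mean $\zeta a^2$ and variance $a^2$, so $e^{-\eta x_u}$ has mean at most one. Summing the resulting geometric series gives
$$\mathbb E^b_t\sum_{t<u\le n}\beta_u^-\le C(Z'_t+n\varrho).$$
Finally, if $Z'_t>\varrho$, then $\beta_t=-\eta Z_{t-1}$, and so $\eta Z_{t-1}\le1-M_t$. Hence $Z'_t\le\varrho+2(1-M_t)/\eta$ in all cases, which proves (c). $\square$

## Appendix 3: Proof of Lemma 3

Lemma 1(a) and (b) give
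$$cG=\mathbb E\bigl[c(\tau-\sigma)+(J(\tau)-J(\sigma))\,\Xi_n\bigr]=\mathbb E\sum_tD_t(cT_t+\Delta_t\Xi_n).$$
By Lemma 1(b) and the optimality of $\tau$, we have $\mathbb E[\sum_{t\ge u}D_t\Delta_t\mid\mathcal F_u]\le0$ for every $u$. The process $\Lambda^*$ is adapted and nondecreasing, and it starts at $\kappa_0$. So summation by parts gives $\mathbb E\sum_tD_t\Delta_t\Lambda^*_{t\wedge n}\le-\kappa_0V$. Hence
$$cG+\kappa_0V\le\mathbb E\sum_tD_tW_t,\qquad W_t=cT_t+\Delta_t(\Xi_n-\Lambda^*_{t\wedge n}).\tag{14}$$

The terms with $t>n$ add up to
$$1_{\{\tau>n\}}\bigl[c(\tau-\sigma_n)+(J(\tau)-J(\sigma_n))(\Xi_n-\Lambda_n^*)\bigr].$$
On $\{\tau>n\}$ we have $|J(\tau)-J(\sigma_n)|\le1_{\{\theta>n\}}+c(\tau-n)+cT_n$. On $\mathcal E_n$ we have $|\Xi_n|+\Lambda^*_n\le CL$. By (5) and (6), these terms contribute $\tilde O(c^{1+\alpha})$ on $\mathcal E_n$.

All the factors involved have fourth moments $\tilde O(1)$. By the Cauchy–Schwarz inequality, the contribution of these terms on $\mathcal E_n^c$ is also $\tilde O(c^{1+\alpha})$. The same holds for each term $t\le n$ on $\mathcal E_t^c$.

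Now let $t\le n$ and work on $\mathcal E_t$. By (7),
$$W_t=c\,\omega_tT_t+(1-\omega_t)(cT_t-\Delta_t)+\Delta_t(\Lambda_t-\Lambda_t^*)+\Delta_t(\Xi_n-\Xi_t).$$
The first term produces $cS+\tilde O(c^{1+\alpha})$ in (14). The second term is nonnegative. It vanishes unless $\theta>t$ and $M_t<1$, and then $D_t\le0$ by Lemma 2(a). So it can be dropped.

By Lemma 1(a), $\mathbb E[\Delta_t(\Xi_n-\Xi_t)\mid Y_{1:t}]=0$. By Lemma 1(c), the last two terms therefore have $\mathcal F_t$-conditional mean
$$U_t=(\Lambda_t-\Lambda^*_t)B_t+b_t\varphi_t,$$
where
$$B_t=\mathbb E[\Delta_t\mid\mathcal F_t]=c\,b_tN_b(O_t)+(1-b_t)\bigl(\bar r(p_t)-p_t\bigr).$$
It suffices to show that $D_tU_t\le\tilde O(c\varrho|D_tb_t|)$.

*Case $D_t=1$.* Here $O_t\ge A$, so $M_t=1$ and $\bar r(p_t)\ge p_t$. Thus $B_t\ge-CcL|b_t|$. Lemma 2 gives $-n\varrho/a^2\le\Lambda_t-\Lambda^*_t\le0$ and $\varphi_t=\tilde O(c\varrho)$. The bound follows.

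*Case $D_t=-1$.* Here $\tau=t$, and $\hat p_t\le p^*<p_t$ by (4). So $0<b_t\le1$ and $B_t\le CcLb_t$. Also $B_t\ge0$, because stopping is optimal. Lemma 2 gives
$$U_t\ge(1-M_t)\bigl(B_t/2-CcL^{3/4}\bigr)-\tilde O(c\varrho b_t).$$
If $M_t<1$, then $O_t<c^{\varepsilon-1}$. Since $1+O_u\le(1+O_{u-1})(1+e^{X_u})$, Wald's identity then gives $N_b(O_t)\ge L/C$. Using $\hat p_t\le c/q$, we obtain
$$B_t\ge(1-\hat p_t)\,cN_b(O_t)-\hat p_t\ge cL/C .$$
So the first term in the bound on $U_t$ is nonnegative. $\square$

## Appendix 4: Proof of Lemma 4

Let $\mathbb P^\circ$ be the product of the marginal laws of the readings and the messages. At time $t$, let
$$Q_k=\mathbb P(\theta=k\mid m_{1:t})/\mathbb P(\theta=k).$$
This is the density of $m_{1:t}$ given $\theta=k$. It has a common value $g_t$ for all $k>t$. Put
$$\bar Q_t=\sum_{k\le t}w_kQ_k/w_\le,\qquad e_t=\sum_{k\le t}w_k(Q_k-g_t).$$
The density of $\mathbb P$ with respect to $\mathbb P^\circ$ is $g_t+e_t$ on $\mathcal G_t$, and $g_t+(1-p_t)(\bar Q_t-g_t)$ on $\mathcal F_t$. Also $\ell_t=\bar Q_t/g_t$.

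Let $\Phi(g,e)=e^2/(g+|e|)$, with $\Phi(0,0)=0$. This function is jointly convex, homogeneous of degree one, and increasing in $|e|$. It satisfies $\Phi(g,xe)\le x^2\Phi(g,e)$ for $x\ge1$.

Let $f_0$ and $f_a$ be the $N(0,1)$ and $N(a,1)$ densities. Let $y^*$, a function of $Y_{<t}$, be the value of $Y_t$ at which $O_t=A$. Put
$$\delta_t=1_{\{O_t\ge A\}}-1_{\{\hat O_t\ge A\}}.$$

*Part 1: using the messages once.* The detector can follow $\sigma$ before $t$, and then apply Shiryaev's rule from the belief $\hat p_t$, ignoring later messages. On $\{\sigma\ge t\}$ this is never worse than $\sigma$, and it saves at least $|\bar r(\hat p_t)-\hat p_t|$ when $\delta_t\neq0$. By (3),
$$V/c\ge\mathbb E\bigl[|1-\hat p_t/p^*|;\ \sigma\ge t,\ \delta_t\ne0\bigr]
=\mathbb E^\circ\Bigl[w_\le\!\int_{\delta_t\ne0}\! f_a(y)\bigl|\bar Q_t-g_te^{-a(y-y^*)}\bigr|\,dy;\ \sigma\ge t\Bigr].$$
Let $\vartheta=|\bar Q_t-g_t|/(g_t+|\bar Q_t-g_t|)$. Consider the interval of length $\vartheta/L$ just above $y^*$ if $\bar Q_t<g_t$, and just below $y^*$ otherwise. On it, $\delta_t\ne0$ and the absolute value is at least $|\bar Q_t-g_t|/2$. So if $|y^*|\le\sqrt{KL}$, the integral is at least
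$$f_a(y^*)\,\Phi(g_t,\bar Q_t-g_t)/(CL).$$

On $\{\sigma\ge t\}$ we have $y^*\ge-C$ by (1), and hence $\mathbb P(\sigma=t\mid Y_{<t})\le Cf_a(y^*)$. If $y^*>\sqrt{KL}$ and $\sigma=t$, then $\mathcal E_n$ fails. For fixed readings, $\Phi(g_t,\bar Q_t-g_t)\le\bar Q_t+g_t$ has mean at most $2$. Therefore
$$\mathbb E^\circ[\Phi(g_t,\bar Q_t-g_t);\ \sigma=t]=\tilde O(v).$$

Under $\mathbb P^\circ$, both $g_t$ and the density of $\mathbb P$ are martingales along $\mathcal G_t\subset\mathcal F_t\subset\mathcal G_{t+1}$. Convexity, optional stopping at $\sigma\wedge n$, and (5) give
$$\mathbb E^\circ[\Phi(g_t,e_t);\sigma\ge t]\le\sum_{u\le n}\mathbb E^\circ[\Phi(g_u,\bar Q_u-g_u);\sigma=u]+2\,\mathbb P(\sigma>n)=\tilde O(v).\tag{15}$$

*Part 2: isolating one jump time.* Let $\sigma^+=\min\{u:O_u\ge2/c\}$. We claim that for $k\le t\le n$,
$$\mathbb E^\circ\bigl[\Phi\bigl(g_t,w_k(Q_k-g_t)\bigr);\ \sigma^+\ge t\bigr]=\tilde O(v).\tag{16}$$
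For $t=1$ this is (15). For $t\ge2$, the event $\mathcal E_{t-1}^c$ contributes at most $2\mathbb P(\mathcal E_n^c)$. So take a path $y\in\mathbb R^{t-1}$ in $\mathcal E_{t-1}\cap\{\sigma^+\ge t\}$.

Form $y'$ by subtracting $B/L$ from every coordinate, where $B$ is a constant chosen below. Form $y''$ from $y'$ by adding $1/L$ to coordinate $k-1$ and subtracting $1/L$ from coordinate $k$, ignoring a coordinate that does not exist. These two translations have three properties.

First, both paths satisfy $\sigma\ge t$. By the Cauchy–Schwarz inequality, there is a constant $\varepsilon_1>0$ such that each term of (1) with at most $\varepsilon_1L$ summands in its exponent is at most $Cc^{-1/2}$. Every other term is multiplied by at most $e^{1-aB\varepsilon_1}$. For large $B$ the new odds are thus below $q/c$ at all times before $t$.

Second, $\sum_u|y_u|\le CL$. So the density of the path under each value of $\theta$ changes by a bounded factor. The same then holds for its marginal density and for $w_k$.

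Third, passing from $y'$ to $y''$ multiplies all $w_j$ with $j\le t$, $j\ne k$, by a common factor $\psi\in[1/2,2]$. It multiplies $w_k$ by $\psi e^{-a/L}$. Hence
$$e_t(y'')/\psi-e_t(y')=(e^{-a/L}-1)\,w_k(y')\,(Q_k-g_t).$$

It follows that $w_k(y)|Q_k-g_t|\le CL\max\{|e_t(y')|,|e_t(y'')|\}$. Applying $\Phi$, changing variables and using (15) proves (16).

*Part 3: late jump times.* Fix the messages and write $F=\Phi(g_t,w_k(Q_k-g_t))1_{\{\sigma^+\ge t\}}$. Integrating over the readings,
$$\mathbb E[F;\ k\text{ late}]=\mathbb P(\theta=k)\,\mathbb E[F/w_k;\ k\text{ late}\mid\theta=k].$$
The ratio $\Phi(g,we)/w$ is nondecreasing in $w$. Both $w_k$ and $1_{\{\sigma^+\ge t\}}$ are nonincreasing in $Y_1,\dots,Y_{k-1}$, so $F/w_k$ is too. The indicator that $k$ is late is a nondecreasing function of these readings only.

Harris's inequality [5] states that, for independent coordinates, a bounded nondecreasing function and a bounded nonincreasing function have nonpositive covariance. Applying it given $\theta=k$ and $Y_{k:t-1}$ yields
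$$\mathbb E[F;\ k\text{ late}]\le\mathbb P(k\text{ late}\mid\theta=k)\,\mathbb EF .$$
By (1), $H_{k-1}\le\log(Cn)+\max_{j<k}a(Y_j+\dots+Y_{k-1})$. The Gaussian tail bound then gives $\mathbb P(k\text{ late}\mid\theta=k)\le c^{1/C}\le\varrho^2$. So (16) remains true with $h_kw_k$ in place of $w_k$.

We have $\hat w_k=w_kQ_k/(g_t+e_t)$ and $\gamma_t=g_t/(g_t+e_t)$. Summing over $k$ and using homogeneity gives $\mathbb E[\Phi(\gamma_t,z_t);\sigma^+\ge t]=\tilde O(v)$. Since $\gamma_t\le1+z_t$, we have $\Phi(\gamma_t,z_t)\ge\bar z_t/3$. Therefore
$$\mathbb E[\bar z_t;\ \sigma^+\ge t]=\tilde O(v).\tag{17}$$

*Part 4: from $\sigma^+$ to $\tau$.* If $\tau\ge t>\sigma^+=u$, then $\ell_u\le1/2$ by (4), so $u$ is not calm. By (9), $z_t\le\mathbb E[h_\theta1_{\{\theta\le t\}}\mid\mathcal G_t]+2\gamma_t$.

On $\{\theta>u\}$, the conditional law of $(\theta,Y)$ given $\mathcal G_u$ is $\gamma_u$ times its conditional law given $Y_{<u}$. Hence $\mathbb E[\gamma_t\mid\mathcal G_u]=\gamma_u$, and
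$$\mathbb E[h_\theta1_{\{\theta\le t\}}\mid\mathcal G_u]\le z_u+\gamma_u\,\mathbb E[h_\theta1_{\{\theta\le t\}}\mid Y_{<u}]\le z_u+2\gamma_u .$$
So $\mathbb E[z_t\mid\mathcal G_u]\le C\bar z_u$ when $u$ is not calm. This gives
$$\mathbb E[\bar z_t;\ \tau\ge t>\sigma^+]\le C\sum_{u<t}\mathbb E[\bar z_u;\ \sigma^+\ge u].$$
The lemma now follows from (17). $\square$

## Appendix 5: Proof of Lemma 5

We keep the notation of Appendix 4. Let $\chi_t$ be the indicator that $t$ is calm, $\hat O_t\ge A$ and $\tau>t$. These are times at which the detector waits in anticipation of future messages. Put $\mathcal A=\sum_{t\le n}\mathbb E\chi_t$. By (4), at a calm time
$$D_t=1_{\{\tau\ge t\}}\delta_t+\chi_t .$$
Moreover, $\delta_t\ne0$ only if $Y_t$ lies between $y^*$ and $y^*-a^{-1}\log\ell_t$. So $\mathbb P(\delta_t\ne0\mid\mathcal G_t)\le Cz_t$ at a calm time.

*The term $R$.* If $t$ is not calm, then $\mathbb E[|b_t|\mid\mathcal G_t]\le1+\gamma_t\le C\bar z_t$. If $t$ is calm, we use $|b_t|\le Cz_t$ and
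$$\chi_tz_t\le\sqrt\varrho\,\chi_t+1_{\{\tau\ge t\}}\bar z_t/\sqrt\varrho .$$
Lemma 4 then gives
$$R=\tilde O\bigl(\sqrt\varrho\,\mathcal A+v/\sqrt\varrho\bigr).\tag{18}$$

*First-order cancellation.* We treat two weights at once. Let $(\tilde\omega_t,\tilde\varrho)$ be either $(1,1)$ or $(\omega_t1_{\mathcal E_{t-1}},\varrho)$. Write $\tilde\omega_t(k)$ for the value on $\{\theta=k\}$, $k\le t$, and $\tilde\omega_t(\infty)$ for the value on $\{\theta>t\}$. These are functions of $Y_{<t}$. In both cases
$$\tilde\omega_t(k)\le\tilde\varrho h_k,\qquad w_>\tilde\omega_t(\infty)\le\tilde\varrho.\tag{19}$$
In the second case this follows from Lemma 2(a): $M_{k-1}>0$ forces $k$ to be late, and $M_t>0$ forces $w_>\le c^\varepsilon$. By (9), it follows that $\mathbb E[\tilde\omega_t\mid\mathcal G_t]\le C\tilde\varrho(1+z_t)$.

At a calm time, $\mathbb E[\delta_t\tilde\omega_tT_t\mid\mathcal G_t]$ equals the oriented integral
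$$\int_{y^*}^{y^*-a^{-1}\log\ell_t}\Bigl(f_a(y)N_b\sum_{k\le t}\hat w_k\tilde\omega_t(k)+f_0(y)N_g\,\gamma_tw_>\tilde\omega_t(\infty)\Bigr)dy,$$
with $N_b$ and $N_g$ evaluated at $Ae^{a(y-y^*)}$. The functions $f_aN_b$ and $f_0N_g$ are bounded by $CL$ and are $CL$-Lipschitz in $y$. By (9) and (19), replacing $(y,\hat w_k,\gamma_t)$ with $(y^*,w_k,1)$ changes the integrand by $\tilde O(\tilde\varrho z_t)$. By (10), the integral is therefore
$$(1-\gamma_t)F_t+\tilde O(\tilde\varrho z_t^2),$$
where $F_t$ is a function of $Y_{<t}$ and $F_t=\tilde O(\tilde\varrho)$.

At a time that is not calm, both $(1-\gamma_t)F_t$ and $\mathbb E[\tilde\omega_tT_t\mid\mathcal G_t]$ are $\tilde O(\tilde\varrho\bar z_t)$. Put $\Psi(j)=\sum_{t\le j\wedge n}(1-\gamma_t)F_t$. Lemma 4 gives
$$\sum_{t\le n}\mathbb E[D_t\tilde\omega_tT_t]=\sum_{t\le n}\mathbb E[\chi_t\tilde\omega_tT_t]+\mathbb E\Psi(\tau)+\tilde O(\tilde\varrho v).\tag{20}$$

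Since $\mathbb E[\gamma_t\mid Y_{<t}]=1$, we have $\mathbb E\Psi(\sigma)=0$. For $u<t$ and a bounded function $F$ of $Y_{<t}$, Lemma 1(c) gives
$$\mathbb E[(1-\gamma_t)F\mid\mathcal F_u]=\mathbb E\bigl[(1-1_{\{\theta>t\}}/w_>)F\mid\mathcal F_u\bigr]=b_u\,\mathbb E^b_uF .$$
Apply Lemma 1(b) to $\Psi$, and use this identity with $F=1_{\{\sigma_u\ge t\}}F_t$. The result is $\mathbb E\Psi(\tau)=\tilde O(\tilde\varrho R)$.

*The first weight.* By Lemma 1(b), (5) and (6), the left side of (20) is $G+\tilde O(c^\alpha)$. Since $T_t\ge1$, we get $\mathcal A\le G+\tilde O(v+R)$. Together with (18), this yields
$$\mathcal A+R=\tilde O\bigl(G+v/\sqrt\varrho\bigr).\tag{21}$$

*The second weight.* When $\chi_t=1$, we have $\hat p_t\le c/q$. For $k\le t$ we also have
$$\mathbb P(\theta=k\mid\mathcal F_t)\le\frac{\hat w_k}{\mathbb P(\theta\le t\mid\mathcal G_t)}\le C\hat w_k .$$
So $\mathbb E[\tilde\omega_t\mid\mathcal F_t]\le C\varrho$ on this event. Now (20) gives
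$$S=\tilde O\bigl(\varrho(\mathcal A+R+v)+c^\alpha\bigr),$$
where the last term accounts for the events $\mathcal E_{t-1}^c$. Substituting (21) completes the proof. $\square$

## Appendix 6: Proof of Lemma 6

In this appendix $n$ stands for $n_p$. The principal tosses a coin with probability $1/L$ of heads, and he announces at time $n$ if it shows heads and $\theta\le n$.

Without an announcement, $(1-1/L)O_t\le\hat O_t\le O_t$. By (4), $\tau\ge\sigma\wedge n$, and $\tau<\sigma$ exactly when an announcement arrives at $n<\sigma$. Put
$$G^+=\mathbb E(\tau-\sigma)^+,\qquad G^-=\mathbb E(\sigma-\tau)^+=L^{-1}\,\mathbb E[(\sigma-n)^+;\ \theta\le n].$$
Let $k_0=L^{3/5}$, and let $G_0$ be the part of $G^-$ that comes from $\{\theta>k_0\}$.

*Part 1: comparing $G^+$ with $G^-$.* Let $\Gamma=J(\sigma)-J(\tau)$ and $\Sigma=a\sum_{u\le\sigma\wedge n}Y_u$. Lemma 1(a), with $\beta=1_{\{\sigma\ge u\}}$ for $u\le n$, gives
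$$\frac{\mathbb E[\Gamma\Sigma]}{a^2c}=\mathbb E\bigl[(\sigma-\tau)\,((\sigma\wedge n)-\theta+1)^+\bigr]\ge-nG^++(n-k_0)G^--nG_0.\tag{22}$$
We bound the left side from above. The optimality of $\tau$ gives $\mathbb E[\Gamma\mid\mathcal F_{\sigma\wedge n}]\ge0$. By (1),
$$\Sigma\le\log O_{\sigma\wedge n}-\nu(\sigma\wedge n)+C .$$

On $\{\sigma>n\}$ this gives $\Sigma\le-\nu L^{2/3}/2$. The announcement alone saves $cG^-$, so $\mathbb E[\Gamma;\sigma>n]\ge cG^-$.

On $\{\sigma\le n\}$, we have $\Gamma=0$ outside the event $\mathcal C$ that the detector would continue at $\sigma$ if she had heard nothing. This event depends only on $Y_{1:\sigma}$, and $\mathbb P(\mathcal C)\le2G^+$. On $\mathcal C$, (4) gives $O_\sigma\le2/c$, so $\Sigma\le2L$. Given tails, $\tau$ uses no messages and saves nothing in conditional expectation. Given heads, $\Gamma\le1_{\{\theta>\sigma\}}$. Hence
$$\mathbb E[\Gamma\mid Y_{1:\sigma}]\le p_\sigma/L\le c/(qL).$$

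Altogether, $\mathbb E[\Gamma\Sigma]\le c\,(CG^+-\nu L^{2/3}G^-/2)$. With (22), this gives
$$(n+C)\,G^+\ge(n-k_0+L^{2/3}/C)\,G^--nG_0.\tag{23}$$

*Part 2: the sizes of $G^-$ and $G_0$.* Let $\mathbb P_\infty$ be the law of the readings without a jump. Put $\Pi=\mathbb P(\theta>n)/c$ and $\bar X_u=X_1+\dots+X_u$. Then
$$LG^-\ge\mathbb P(\sigma>n,\ \theta\le n)=c\,\Pi\;\mathbb E_\infty[O_n;\ \sigma>n].$$
For a constant $B$, let $\nu'=(L-4B\sqrt L)/n$, and consider the event
$$\max_{u\le n}|\bar X_u-\nu'u|\le B\sqrt L .$$
On this event, (1) gives $\sigma>n$ and $cO_n\ge o_1e^{-5B\sqrt L}$. If $\bar X$ had drift $\nu'$, the event would have probability at least $1/2$ for large $B$, by Kolmogorov's inequality. Since $\nu-\nu'=O(L^{-1/3})$, the likelihood ratio of drift $\nu$ to drift $\nu'$ is at least $\exp(-CL^{1/3})$ on the event. Therefore
$$G^-\ge\Pi\,e^{-C\sqrt L}.$$

By (2), (3) and (6),
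$$G_0\le C\,\Pi\sum_{k_0<k\le n}\mathbb E_\infty\min\{1,1/O_{k-1}\}.$$
Fix $x\in(0,1)$ with $xI<\nu$. By (1), the $k$-th term is at most
$$C\,\mathbb E_\infty e^{-x\bar X_{k-1}}=Ce^{-(k-1)x(\nu-xI)} .$$
Hence $G_0\le\Pi\exp(-L^{3/5}/C)\le G^-/n$.

Now (23) gives $G^+-G^-\ge L^{-1/3}G^-/C$. Since $\Pi\ge c^{I/\nu}\exp(-CL^{2/3})$, the lemma follows. $\square$

## Appendix 7: Proof of Theorem 2

The description of $r$, $\bar r$ and $p^*$ in Section 2 holds for every sensor considered here.

*Upper bound.* The detector can ignore the messages, so
$$\mathbb E\tau\le\mathbb E\theta+\mathbb E(\tau-\theta)^+\le\mathbb E\theta+\mathbb EJ(\sigma)/c .$$
Since the jump time is memoryless, $\mathbb E\sigma=\mathbb E\theta+\mathbb E(\sigma-\theta)^+-P_F/q$. So the gain is at most $(1/c+1/q)P_F$, whether the sensor is public or private.

*A condition for equality.* Suppose that each message, read after the current sensor reading, does one of two things. It either leaves the belief unchanged at a point of $\{0\}\cup[p^*,1]$, or it splits the belief between $0$ and $p^*$.

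Since $r$ is linear on $[0,p^*]$, such a message does not change the expected value of $r$. Hence
$$r(\hat p_t)+c\sum_{u<t}(1-\hat p_u)$$
is a submartingale with initial mean $\mathbb EJ(\sigma)$, and no rule costs less than $\mathbb EJ(\sigma)$. Since $r=\bar r$ on $[p^*,1]$, the process is a martingale up to $\tau_0=\min\{t:\hat p_t=0\}$. Optional stopping shows that $\tau_0$ is finite and costs exactly $\mathbb EJ(\sigma)$. So $\tau_0$ is a best response with no false alarms, and it attains the bound.

*Part 1.* The principal knows the detector's belief. Whenever it lies in $(0,p^*)$, he reveals the bad state with the probability that makes her belief equal to $p^*$ after silence. This satisfies the condition.

*Part 2.* By (3), $P_F=\mathbb Ep_\sigma\le c/q$. On $\{\sigma\ge t\}$ we have $y^*\ge-C$. So, given $\sigma=t$ and $Y_{<t}$, the probability that $Y_t\le y^*+1$ is bounded below. On that event $O_t\le e^a/c$. Hence $P_F\ge c/C$.

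*Part 3.* Let $j_0$ be the largest integer with $(1-q)^{j_0}\ge p^*$. Choose $\pi\in[0,1)$ with
$$(1-q)^{j_0+1}=p^*(1-q+q\pi).$$
The principal announces the jump at time $\theta+j_0+1$ with probability $\pi$, and at time $\theta+j_0$ otherwise.

Suppose the detector last saw the good state at time $t-j$, counting time $0$ as such a sighting, and her sensor has shown nothing since. If $j\le j_0$, no announcement is possible and her belief is $(1-q)^j\ge p^*$. If $j>j_0$, her belief is $0$ after an announcement and $(1-q)^{j_0+1}/(1-q+q\pi)=p^*$ otherwise. If she has seen the bad state, her belief is $0$. So the condition holds for every private history. $\square$
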